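# Far-Sighted Minorities in Time-Dependent Graphon Logit Games: Threshold, Sharpness, and Indeterminacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graphon mean-field logit dynamic lets the discount rate vary among agents and is known to be well-posed when all of them are sufficiently myopic. We ask whether an arbitrarily small far-sighted minority can destroy uniqueness. For smooth utilities it cannot do so in the original model, where agents react to a time average of the population. When they react to the population path itself, the answer depends on the top Lyapunov exponent $\lambda$ of the myopic logit dynamic. Let $\delta$ be the minority's discount rate, and let the other agents be sufficiently myopic. If $\lambda<1+\delta$, every sufficiently small minority with uniformly bounded and Lipschitz utility leaves the equilibrium unique. If $\lambda>1+\delta$, arbitrarily small minorities with suitable time-dependent utilities create multiple equilibria from some initial condition. For linear coordination on a bounded, uniformly positive graphon, the same threshold holds with no change of utility. Finally, we construct smooth autonomous games in which every small minority of positive mass within one group, differing only in its discount rate, creates a continuum of equilibria from each point of a fixed open set of initial conditions. The number of equilibria distinguishable by time $t$ grows at least at an exponential rate that can be made arbitrarily close to $\lambda-1-\delta$.

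## 1. Introduction

### 1.1 Background

Yoshioka [1] introduced the graphon mean-field logit dynamic (G-MFLD), which combines logit choice [2], mean-field games [3], and interaction through a graphon [4]. The model has two distinctive features. Each type $y$ has its own discount rate $\delta_y$, and the population enters the utility through a discounted time average. The well-posedness condition in [1] requires $\inf_y\delta_y$ to be large, so it fails as soon as any agent is patient. Remark 5 of [1] notes that this is restrictive when many agents take a long view.

Large discount rates also govern the theory of time-dependent games. Myopic limits were studied formally for logit games [5] and rigorously for aggregation and flocking models [6]. Cirant and Continelli [7] proved uniqueness without monotonicity for a large common discount rate. Yan, Aydın, and Başar [8] obtained horizon-independent contraction conditions for entropy-regularized games, again for a large common rate. Spectral conditions for static logit fixed points are studied in [9].

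Conversely, a population that is forward-looking as a whole can have several self-fulfilling paths [10-14]. Mixtures of rational and boundedly rational agents have been examined in learning and asset-market models [15,16]. To our knowledge, no previous result determines whether large-discount uniqueness survives when the largeness assumption fails on a small set of agents.

### 1.2 Aim and contribution

Our question is: *how many far-sighted agents does it take to destroy uniqueness?*

In the time-averaged model, a small minority is harmless (**Remark 2**). We therefore keep the control problem of [1] but evaluate the utility along the actual population path. For a smooth utility and a sufficiently myopic majority, we prove the following.

- If $\lambda<1+\delta$, small minorities preserve existence and uniqueness (**Proposition 2**). Unlike [1,7,8], this does not require every discount rate to be large.
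- If $\lambda>1+\delta$, this conclusion fails (**Proposition 3**). The threshold is thus sharp for each utility of the majority. Here we choose the minority, its time-dependent utility, and the initial condition.
- For linear coordination on a bounded, uniformly positive graphon, the threshold is explicit. Above it, every small minority of positive mass creates multiple equilibria from the uniform density, with no change of utility (**Proposition 4**).
- In certain chaotic games, an arbitrarily small minority with unchanged utility creates a continuum of equilibria, with an exponential lower bound on their count. This holds on an open set of initial conditions that does not shrink with the minority (**Proposition 5**).

The critical case $\lambda=1+\delta$ is not decided.

The heuristic is as follows. An event expected at time $t$ changes the present behavior of a minority of mass $\varepsilon$ by about $e^{-(1+\delta)t}$. The majority amplifies this change by $e^{\lambda t}$. The expectation can fulfill itself once $\varepsilon e^{(\lambda-1-\delta)t}$ is large.

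Several tools are borrowed. Exponentially weighted contractions appear in [7,8], and monotone methods for foresight dynamics in [12]. Comparisons between two exponential rates underlie normal hyperbolicity [17] and nowhere differentiable invariant graphs [18]. The proof of **Proposition 5** adapts the blender mechanism of Bonatti and Díaz [19] to a solenoid [20], which we realize with a clock and two registers in the manner of Branicky [21].

**Section 2** defines $\lambda$. **Section 3** formulates the game and states the threshold. **Section 4** treats the two classes of examples, and **Section 5** lists open problems. All propositions are proved in the **Appendix**.

## 2. Logit dynamic

### 2.1 Formulation

Actions are $x\in\Omega=[0,1]$ and types are $y\in I=[0,1]$. Let $B$ be the space of bounded Borel functions on $\Omega\times I$ with the supremum norm. Let $X=L^2(I;L^1(\Omega))$, with

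$$\|\xi\|^2=\int_I\Big(\int_\Omega|\xi(x,y)|\,dx\Big)^2dy.$$

For a Borel set $J\subset I$ of measure $|J|$, we have

$$\|1_J\xi\|\le |J|^{1/2}\|\xi\|_\infty. \tag{1}$$

Let $\mathcal P\subset X$ consist of those $\rho$ for which $\rho(\cdot,y)$ is a probability density for almost every $y$. Given a bounded Borel function $\eta_y>0$, the logit function is

$$\mathfrak L[V](x,y)=\frac{e^{\eta_yV(x,y)}}{\int_\Omega e^{\eta_yV(z,y)}dz}.$$

It acts type by type and takes values in $\mathcal P$. As a map $B\to B$ it is smooth, and each derivative is bounded on bounded sets. We assume the following throughout.

***Assumption 1*** *The utility $U:X\to B$ is Fréchet differentiable, $U$ and $DU$ are bounded, and $DU$ is Lipschitz continuous.*

This covers the graphon utilities

$$U(\rho)(x,y)=\int_I g\Big(x,w,\int_\Omega h(z)\rho(z,w)\,dz\Big)W(w,y)\,dw$$

when $W,h,g$ are bounded and $g$ has two bounded derivatives in its last argument. The regularized fisheries utility of [1], suitably extended outside $\mathcal P$, is an example.

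Writing a prime for the time derivative, the logit dynamic is

$$\rho_t'=f(\rho_t):=\mathfrak L[U(\rho_t)]-\rho_t. \tag{2}$$

Both $f$ and $Df$ are Lipschitz continuous, and (2) preserves $\mathcal P$.

### 2.2 Lyapunov exponent

Along a solution to (2), put $G_t=D\mathfrak L[U(\rho_t)]:B\to B$ and $M_t=G_tDU(\rho_t):X\to B$. These operators are uniformly bounded. Let $Q(t,s)$ be the propagator on $X$ of $\xi'=(M_t-1)\xi$. The top Lyapunov exponent is

$$\lambda=\lim_{t\to+\infty}\frac1t\ln\sup_{\rho_0\in\mathcal P}\|Q(t,0)\|. \tag{3}$$

The limit exists by submultiplicativity. It involves no discount rate.

## 3. Game with a far-sighted minority

### 3.1 Control formulation

An agent of type $y$ revises the action $x_s$ at rate one and draws the new action from a controlled density $p_s$. Given a population path $\rho$ and a utility $U_s$, the agent maximizes

$$\mathbb E\int_t^{+\infty}e^{-\delta_y(s-t)}\Big\{\delta_yU_s(\rho_s)(x_s,y)-\frac1{\eta_y}\int_\Omega p_s\ln p_s\,dz\Big\}ds.$$

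This is objective (13) of [1], with $\rho_s$ in place of its time average. Discount rates are positive Borel functions of the type. Given constants $\varepsilon,D,\delta,K$, the population is described as follows.

***Assumption 2*** *There is a Borel set $J\subset I$ with $|J|\le\varepsilon$ such that:*

***(Majority)*** *Outside $J$, we have $\delta_y\ge D$ and $U_t=U$.*

***(Minority)*** *On $J$, we have $\delta_y\ge\delta$ and $U_t=u_t$. Here $u:[0,+\infty)\times X\to B$ is continuous, bounded by $K$, and $K$-Lipschitz in $\rho$.*

The choice $u_t=U$ describes a minority that differs only in patience.

### 3.2 HJB system

The Hamilton–Jacobi–Bellman (HJB) and Fokker–Planck equations are

$$-\Phi_t'+\delta_y\Phi_t=\delta_yg_t+\frac1{\eta_y}\ln\int_\Omega e^{\eta_y\{\Phi_t(z,y)-\Phi_t(x,y)\}}dz,\qquad \rho_t'=\mathfrak L[\Phi_t]-\rho_t, \tag{4}$$

where $g_t=U_t(\rho_t)$. Define

$$(\mathbb Ag)_t(x,y)=\delta_y\int_0^{+\infty}e^{-(1+\delta_y)s}g_{t+s}(x,y)\,ds. \tag{5}$$

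***Proposition 1***

*Let $g:[0,+\infty)\to B$ be bounded and continuous. For each $y$, the HJB equation in (4) has exactly one bounded solution, and $\Phi-\mathbb Ag$ does not depend on $x$.*

The kernel in (5) is familiar from perfect foresight dynamics [11]. Because $\mathfrak L$ ignores terms independent of $x$, an *equilibrium* from $\rho_0\in\mathcal P$ is a $C^1$ path in $X$ satisfying

$$\rho_t'=\mathfrak L[(\mathbb Ag)_t]-\rho_t,\qquad g_t=U_t(\rho_t). \tag{6}$$

Such a path stays in $\mathcal P$. We also allow fully myopic types, for which $\delta_y=+\infty$ and $\mathbb Ag=g$.

### 3.3 Mathematical analysis

#### 3.3.1 Well-posedness below the threshold

***Proposition 2***

*Let $\delta\ge0$ and $K>0$, and suppose that $\lambda<1+\delta$. Fix $\gamma$ with $\max\{\lambda,0\}<\gamma<1+\delta$. There are $\varepsilon_0,D_0,C>0$ such that, under **Assumption 2** with $\varepsilon\le\varepsilon_0$ and $D\ge D_0$, exactly one equilibrium starts from each $\rho_0\in\mathcal P$. If $\bar\rho$ solves (2) from $\rho_0$, then*

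$$\|\rho_t-\bar\rho_t\|\le C(\sqrt\varepsilon+D^{-1})e^{\gamma t}. \tag{7}$$

In particular, if $\lambda<1$, the minority may be arbitrarily patient.

#### 3.3.2 Multiplicity above the threshold

***Proposition 3***

*Let $\delta>0$ and suppose that $\lambda>1+\delta$. There is $K$, depending only on $U,\eta,\delta$, with the following property. For every $\varepsilon>0$ there are an interval $J$ with $|J|\le\varepsilon$, an initial condition $\rho_0\in\mathcal P$, and $D_0<+\infty$ such that, whenever $\delta_y=\delta$ on $J$ and $\delta_y\ge D_0$ elsewhere, some minority utility $u$ as in **Assumption 2** gives at least two equilibria from $\rho_0$.*

***Remark 1*** The constant $K$ is independent of $\varepsilon$. The minority does not compensate for its small size by stronger preferences.

***Remark 2*** Time averaging removes the threshold. In the stationary system (20)-(22) of [1], the function $\Phi-\frac{\delta_y}{1+\delta_y}U(m)$ is independent of $x$. The averaged density $m$ therefore solves

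$$m=\frac{\delta_y}{1+\delta_y}\rho_0+\frac1{1+\delta_y}\mathfrak L\Big[\frac{\delta_y}{1+\delta_y}U(m)\Big].$$

If $\delta_y\ge D$ outside a set of measure $\varepsilon$, then (1) shows that the right-hand side is $C(\sqrt\varepsilon+D^{-1})$-Lipschitz on $\mathcal P$. It is a contraction for small $\varepsilon$ and large $D$, whatever the value of $\lambda$.

## 4. Application

In this section $\eta$ is constant, $\delta>0$, and **$u_t=U$**. We use the function $\ell(v)=\coth v-1/v$, which is the mean of $2x-1$ under the density proportional to $e^{v(2x-1)}$. It is an odd diffeomorphism from $\mathbb R$ onto $(-1,1)$, and $0<\ell'\le\ell'(0)=1/3$.

### 4.1 Coordination on a graphon

Let $W$ be a symmetric Borel graphon with $0<\inf W\le\sup W<+\infty$. Write $\|W\|$ for the norm of its integral operator on $L^2(I)$. Consider

$$U(\rho)(x,y)=(2x-1)(W\alpha)(y),\qquad \alpha(w)=\int_\Omega(2x-1)\rho(x,w)\,dx. \tag{8}$$

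To meet **Assumption 1**, we truncate $\alpha$ smoothly outside $[-2,2]$. This changes nothing on $\mathcal P$.

***Proposition 4***

*For (8), we have $\lambda=\eta\|W\|/3-1$. Suppose that $\eta\|W\|\ne3(2+\delta)$. There are $\varepsilon_0,D_0>0$ such that the following holds whenever $0<|J|\le\varepsilon_0$, $\delta_y=\delta$ on $J$, and $\delta_y\ge D_0$ elsewhere.*

*(a) If $\eta\|W\|<3(2+\delta)$, exactly one equilibrium starts from each $\rho_0\in\mathcal P$.*

*(b) If $\eta\|W\|>3(2+\delta)$, at least three equilibria start from the uniform density.*

### 4.2 A continuum of equilibria

The uniform density in (b) is an unstable rest point, so one might expect multiplicity to be confined to exceptional initial conditions. The next result shows otherwise.

Divide $I$ into six equal intervals $I_1,\dots,I_6$, and consider

$$U(\rho)(x,y)=(2x-1)F_i(Z(\rho))\quad(y\in I_i),\qquad Z_i(\rho)=60\int_{I_i}\int_\Omega(2x-1)\rho\,dx\,dy, \tag{9}$$

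where $F:\mathbb R^6\to\mathbb R^6$ is smooth and bounded, with bounded derivatives. This utility has the form (32) of [1], with a block-diagonal graphon.

***Proposition 5***

*Let $\lambda_0>1+\delta$ and $\kappa>0$. There are a utility (9) with $|\lambda-\lambda_0|\le\kappa$, a nonempty relatively open set $\mathcal O\subset\mathcal P$, and constants $\varepsilon_0,D_0,\Delta,c_*>0$ with the following property. Let $J\subset I_1$ satisfy $0<|J|\le\varepsilon_0$, and let $\delta_y=\delta$ on $J$ and $\delta_y\ge D_0$ elsewhere. Then, for every $\rho_0\in\mathcal O$:*

*(a) Continuum many equilibria start from $\rho_0$.*

*(b) For every $t\ge0$, at least*

$$c_*|J|\,e^{(\lambda-1-\delta-\kappa)t} \tag{10}$$

*of them are pairwise separated, in the sense that $\sup_{s\le t}\|\rho_s-\tilde\rho_s\|\ge\Delta$.*

***Remark 3*** The set $\mathcal O$, the separation $\Delta$, and the rate in (10) do not depend on $J$. For $J=\emptyset$ and large $D_0$, the equilibrium is unique by **Proposition 2**, applied with any $\delta>\lambda-1$. The exponential growth rate of the number of equilibria therefore jumps at $|J|=0$ when $\kappa$ is small.

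## 5. Conclusion

For smooth utilities, and apart from the critical case, large-discount uniqueness in the time-dependent game withstands all small minorities satisfying **Assumption 2** exactly when $\lambda<1+\delta$. Above this threshold, a difference in patience alone can produce a continuum of equilibria. The time-averaged G-MFLD does not detect this transition.

Three questions remain open. The first is the case $\lambda=1+\delta$. The second is whether the minority utility in **Proposition 3** can always be taken independent of time. The third is to find an upper bound matching (10).

## Appendix

Throughout, $r=1+\delta$, and $C$ denotes constants that may change from line to line. For a $C^1$ path in a Banach space, set

$$[\![z]\!]_\gamma=\sup_{t\ge0}e^{-\gamma t}(\|z_t\|+\|z_t'\|).$$

### A.1 Auxiliary lemmas

The first lemma bounds the effect of the majority's remaining foresight.

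***Lemma 1*** *Let $\delta_y\ge D\ge1$ outside $J$, and let $0<\gamma\le D/2$. Put $E[g]_t=1_{J^c}(\mathfrak L[(\mathbb Ag)_t]-\mathfrak L[g_t])$. If $g,\tilde g$ are $C^1$ paths in $B$, bounded by $R$ together with their derivatives, then*

$$\|E[g]_t\|_\infty\le\frac CD,\qquad \|E[g]_t-E[\tilde g]_t\|_\infty\le\frac CDe^{\gamma t}[\![g-\tilde g]\!]_\gamma,$$

*where $C$ depends only on $R$ and $\sup_y\eta_y$.*

***Proof*** Work outside $J$. Integration by parts gives

$$d_t:=(\mathbb Ag)_t-g_t=-\frac{g_t}{1+\delta_y}+\frac{\delta_y}{1+\delta_y}\int_0^{+\infty}e^{-(1+\delta_y)s}g'_{t+s}\,ds.$$

Hence $\|d_t\|_\infty\le2R/D$ and $\|d_t-\tilde d_t\|_\infty\le3D^{-1}e^{\gamma t}[\![g-\tilde g]\!]_\gamma$. Both claims follow from $E[g]=\int_0^1D\mathfrak L[g+sd]\,d\,ds$, since $D\mathfrak L$ is bounded and Lipschitz on bounded sets. □

By **Assumption 1**, paths in $X$ with a common speed bound satisfy $[\![U(\rho)-U(\tilde\rho)]\!]_\gamma\le C[\![\rho-\tilde\rho]\!]_\gamma$. Thus **Lemma 1** applies to $g=U(\rho)$.

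***Lemma 2*** *Let $\mathcal X$ be a Banach space. Let $b(t,z,a)\in\mathcal X$ and $h(z,a)\in\mathbb R$ be continuous and $L$-Lipschitz in $(z,a)\in\mathcal X\times\mathbb R$, with $\|b\|\le R$. Put $\gamma=2L+2$. Let $\mathcal Y$ be the set of $C^1$ paths with $\|z_t\|\le R+1$ and $\|z_t'\|\le2R+2$. Suppose that $\mathcal E$ maps $\mathcal Y$ to continuous paths, with*

$$\|\mathcal E[z]_t\|\le1,\qquad\|\mathcal E[z]_t-\mathcal E[\tilde z]_t\|\le\omega e^{\gamma t}[\![z-\tilde z]\!]_\gamma.$$

*If $\omega$ is small in terms of $L$, then*

$$z'=b(t,z,a)-z+\mathcal E[z],\qquad a'=h(z,a)$$

*has a unique solution with $z\in\mathcal Y$ for each initial value with $\|z_0\|\le R+1$. Two solutions satisfy $[\![z-\tilde z]\!]_\gamma\le C_L(\|z_0-\tilde z_0\|+|a_0-\tilde a_0|)$.*

***Proof*** For $v\in\mathcal Y$, solve the ordinary differential equation with $\mathcal E[v]$ in place of $\mathcal E[z]$. Variation of constants gives $z\in\mathcal Y$. For two such solutions, put $d_t=\|z_t-\tilde z_t\|+|a_t-\tilde a_t|$. Gronwall's inequality gives $d_t\le e^{\gamma t}(d_0+\omega[\![v-\tilde v]\!]_\gamma)$. The equation then gives

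$$[\![z-\tilde z]\!]_\gamma\le C_L(d_0+\omega[\![v-\tilde v]\!]_\gamma).$$

The set $\mathcal Y$ is complete, so both claims follow when $C_L\omega\le1/2$. □

### A.2 Proofs

***Proof of Proposition 1***

The logarithmic term in (4) equals $c_t(y)-\Phi_t(x,y)$, where $c_t=\eta_y^{-1}\ln\int_\Omega e^{\eta_y\Phi_t}dz$. A bounded solution thus satisfies $-\Phi'+(1+\delta_y)\Phi=\delta_yg+c$. Integration gives $\Phi=\mathbb Ag+a$, with $a$ bounded and independent of $x$. A function of this form solves the HJB equation exactly when

$$-a'+\delta_ya=\eta_y^{-1}\ln\int_\Omega e^{\eta_y\mathbb Ag}dz.$$

This scalar equation has a unique bounded solution. □

***Proof of Proposition 2***

***Step 1: Size of the perturbation***

Let $\mathcal Y$ be the set of $C^1$ paths from $\rho_0$ with $\|\rho_t\|\le3$ and $\|\rho_t'\|\le6$. It is complete for $[\![\cdot]\!]_\gamma$ and contains every equilibrium. Equation (6) reads $\rho'=f(\rho)+R[\rho]$, where

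$$R[\rho]_t=\mathfrak L[(\mathbb Ag)_t]-\mathfrak L[U(\rho_t)],\qquad\|R[\rho]_t\|\le2.$$

Outside $J$, we estimate $R$ by **Lemma 1**. On $J$, we use (1) and

$$|(\mathbb Ag-\mathbb A\tilde g)_t|\le K\max\Big\{1,\frac{\delta}{r-\gamma}\Big\}e^{\gamma t}[\![\rho-\tilde\rho]\!]_\gamma.$$

This holds because the maximum bounds $\delta_y/(1+\delta_y-\gamma)$ for all $\delta_y\ge\delta$. With $\omega=C(\sqrt\varepsilon+D^{-1})$, we obtain

$$\|R[\rho]_t\|\le\omega,\qquad\|R[\rho]_t-R[\tilde\rho]_t\|\le\omega e^{\gamma t}[\![\rho-\tilde\rho]\!]_\gamma. \tag{11}$$

***Step 2: Forced logit dynamics***

Choose $\beta\in(\max\{\lambda,0\},\gamma)$. By (3), there is $T>0$ with $\|Q(T,0)\|\le e^{\beta T}/2$ for all orbits in $\mathcal P$.

Let $\rho'=f(\rho)+R_t$ start from $\rho_0$, with $R$ continuous and $\|R_t\|\le\omega$. Variation of constants shows that $\operatorname{dist}(\rho_t,\mathcal P)\le\omega$. On each time interval of length $T$, the path therefore stays within $C\omega$ of an orbit of (2) in $\mathcal P$. Since $Df$ is Lipschitz, the propagator of $\xi'=Df(\rho_t)\xi$ over that interval has norm at most $e^{\beta T}/2+C\omega$. For small $\omega$, its norm over any $[s,t]$ is consequently at most $Ce^{\beta(t-s)}$.

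This applies to every forcing on the segment between two such forcings $R,\tilde R$. Differentiating along the segment gives

$$\|\rho_t-\tilde\rho_t\|\le C\int_0^te^{\beta(t-s)}\|R_s-\tilde R_s\|\,ds.$$

Since $\beta<\gamma$, this estimate and the equation imply

$$[\![\rho-\tilde\rho]\!]_\gamma\le C\sup_te^{-\gamma t}\|R_t-\tilde R_t\|. \tag{12}$$

***Step 3: Contraction***

Map $v\in\mathcal Y$ to the solution of $\rho'=f(\rho)+R[v]$ from $\rho_0$. This solution lies in $\mathcal Y$ because $\|R[v]_t\|\le2$. By (11) and (12), the map is a contraction for small $\omega$. Its fixed points are exactly the equilibria. Taking $\tilde R=0$ in (12) gives (7). □

***Proof of Proposition 3***

Put $\kappa=(\lambda-r)/8$. By (3), every orbit in $\mathcal P$ satisfies

$$\|Q(t,s)\|\le Ce^{(\lambda+\kappa/2)(t-s)}. \tag{13}$$

***Step 1: An amplified expectation***

We claim that, for arbitrarily large $T$, there are an orbit $\bar\rho$ in $\mathcal P$ and $\sigma\in B$ with $\|\sigma\|_\infty\le1$ such that

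$$\|Y(0)\|\ge e^{7\kappa T},\qquad\text{where }Y(t)=\int_t^Te^{-r(T-s)}Q(T,s)G_s\sigma\,ds. \tag{14}$$

Otherwise, $\|Y(0)\|\le Ce^{7\kappa T}$ for all $T$, all orbits, and all such $\sigma$. Shifting the orbit gives the same bound for $Y(t)$.

The derivative of $G_t$ is bounded, and $\partial_tQ(T,t)=-Q(T,t)(M_t-1)$. Thus (13) gives $\|Y''(t)\|\le Ce^{17\kappa T/2}$. For $T\ge1$, Taylor's formula with step $h=e^{-3\kappa T/4}$ yields

$$e^{-rT}\|Q(T,0)G_0\sigma\|=\|Y'(0)\|\le C\big(h^{-1}e^{7\kappa T}+he^{17\kappa T/2}\big)\le Ce^{31\kappa T/4}.$$

Hence $\|Q(T,0)M_0\|\le Ce^{(\lambda-\kappa/4)T}$ for all orbits and all $T\ge0$. Duhamel's formula

$$Q(T,0)=e^{-T}\,\mathrm{Id}+\int_0^Te^{-s}Q(T,s)M_s\,ds$$

now gives $\|Q(T,0)\|\le Ce^{(\lambda-\kappa/4)T}$. This contradicts (3) and proves the claim.

***Step 2: Choice of the minority***

Take a large $T$ as in (14). Divide $I$ into $N=\lceil e^{6\kappa T}\rceil$ equal intervals $J_j$. Let $\xi^j$ start from zero and solve

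$$(\xi^j)'=(1_{J_j^c}M_t-1)\xi^j+e^{-r(T-t)}1_{J_j}G_t\sigma.$$

By (1), the operator $1_{J_j}M_t$ has norm at most $CN^{-1/2}$ on $X$. For large $T$, (13) and Gronwall's inequality bound the propagator of this equation by $Ce^{(\lambda+\kappa)(t-s)}$. Therefore

$$\|\xi^j_t\|\le CN^{-1/2}e^{(\lambda+\kappa)t-rT}.$$

The sum $\zeta=\sum_j\xi^j$ solves

$$\zeta'=(M_t-1)\zeta+e^{-r(T-t)}G_t\sigma-\sum_j1_{J_j}M_t\xi^j.$$

The terms of the last sum have disjoint supports, so its supremum norm is at most $C\max_j\|\xi_t^j\|$. It follows that

$$\|\zeta_T-Y(0)\|\le CN^{-1/2}e^{9\kappa T}\le Ce^{6\kappa T}.$$

By (14), some $j$ satisfies $\|\xi_T^j\|\ge e^{\kappa T}/4$. Set $J=J_j$ and $\rho_0=\bar\rho_0$. For large $T$, we have $|J|\le\varepsilon$.

***Step 3: Two equilibria***

Fix a nonzero continuous $\chi:\mathbb R\to[0,1]$ supported in $[0,1]$. Put

$$\bar g_t=U(\bar\rho_t),\qquad\varphi(t)=\delta\int_0^{+\infty}e^{-rs}\chi(t+s-T)\,ds.$$

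Then $0\le\varphi\le1$, and $\varphi(t)=c_0e^{-r(T-t)}$ for $t\le T$, with $c_0>0$ independent of $T$. For $a\in[0,1]$, let $\rho^a$ start from $\rho_0$ and solve

$$\rho'=1_{J^c}\mathfrak L[U(\rho)]+1_J\mathfrak L[\bar g_t+a\varphi(t)\sigma]-\rho. \tag{15}$$

We have $\rho^0=\bar\rho$. The derivative $\xi=\partial_a\rho^a|_{a=0}$ equals $c_0\xi^j$ on $[0,T]$. On $[T,T+1]$, backward Gronwall gives $\|\xi_T\|\le C(\|\xi_t\|+1)$. Thus $\|\xi_t\|\ge3$ there if $T$ is large. Fix such a $T$, and then fix $a\in(0,1]$ with $\|\rho_t^a-\rho_t^0\|\ge2a$ on $[T,T+1]$.

Now add $E[U(\rho)]$ to the right-hand side of (15). For large $D_0$, **Lemmas 1 and 2** give solutions $\hat\rho^0$ and $\hat\rho^a$ from $\rho_0$. On $[0,T+1]$ they lie within $O(D_0^{-1})$ of $\rho^0$ and $\rho^a$. We may therefore assume $\|\hat\rho_t^a-\hat\rho_t^0\|\ge a$ on $[T,T+1]$. Define

$$u_t(\rho)=\frac{r\bar g_t-\bar g_t'}{\delta}+\chi(t-T)\min\{a,\|\rho-\hat\rho_t^0\|\}\,\sigma.$$

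This utility is $1$-Lipschitz in $\rho$ and bounded in terms of $U$ and $\delta$.

On $J$, the operator $\mathbb A$ maps the first term to $\bar g$. It maps the second term to $0$ along $\hat\rho^0$ and to $a\varphi\sigma$ along $\hat\rho^a$. Both paths therefore satisfy (6). □

***Proof of Proposition 4***

Under (2), we have $\alpha'=\ell(\eta W\alpha)-\alpha$. Since $0<\ell'\le1/3$, linearized perturbations of $\alpha$ grow in $L^2$ at rate at most $\eta\|W\|/3-1$. This rate is attained at $\alpha=0$ by a top eigenfunction of $W$. The term $M_t\xi$ depends only on the perturbation of $\alpha$, so this rate equals $\lambda$. Part (a) follows from **Proposition 2**.

For (b), equilibria from the uniform density correspond to fixed points of

$$(\mathbb T\alpha)_t=\int_0^te^{-(t-s)}\ell\big(\eta(\mathbb AW\alpha)_s\big)\,ds.$$

This map is odd and order-preserving. Its values are bounded by one and $2$-Lipschitz in time. It suffices to find a bounded nonzero $\underline\alpha\ge0$ with $\underline\alpha\le\mathbb T\underline\alpha$. Monotone iteration then gives a fixed point $\alpha\ge\underline\alpha$, and $0,\alpha,-\alpha$ are distinct.

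Fix $\gamma\in(r,\lambda)$ and put $W_J=1_{J^c}W1_{J^c}$. This compact symmetric operator has a nonnegative bounded eigenfunction $\psi$ with eigenvalue $\|W_J\|$. Normalize it by $\sup\psi=1$. We have $\|W_J-W\|\le C|J|^{1/2}$. We can therefore choose $c_0\in(0,1)$, $\varepsilon_0$, and $D_0$ so that

$$c_0^2\eta\|W_J\|/3\ge1+\gamma,\qquad D_0/(1+D_0)\ge c_0.$$

Also, $\ell(v)\ge c_0v/3$ for small $v\ge0$.

For $T\ge1$ and small $s,c>0$, put

$$a(t)=se^{-\gamma T}\big(e^{\gamma\min\{(t-1)_+,T\}}-1\big),\qquad b(t)=cse^{-rT}(1-e^{-t}).$$

Set $\underline\alpha=a\psi$ outside $J$ and $\underline\alpha=b$ on $J$. We take $s$ small enough that the linear lower bound for $\ell$ applies below. Since $\underline\alpha_0=0$, it remains to check $\underline\alpha'+\underline\alpha\le\ell(\eta\mathbb AW\underline\alpha)$.

On $J$, we have $W\underline\alpha\ge(\inf W)\|\psi\|_{L^1}a$. Since $a\ge s/2$ after time $T+1$, we also have $\mathbb Aa\ge\delta se^{-r(T+1)}/(2r)$. For $c$ small, independently of $T$, this gives

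$$\ell(\eta\mathbb AW\underline\alpha)\ge cse^{-rT}=b'+b.$$

Outside $J$, we have $W\underline\alpha\ge\|W_J\|\psi a+(\inf W)|J|b$. Both $a$ and $b$ are nondecreasing, so $\mathbb Aa\ge c_0a$ and $\mathbb Ab\ge c_0b$ there. Hence

$$\ell(\eta\mathbb AW\underline\alpha)\ge(1+\gamma)\psi a+c'|J|se^{-rT}1_{\{t\ge1\}},$$

with $c'>0$ independent of $T$. On the other hand,

$$\psi(a'+a)\le(1+\gamma)\psi a+\gamma se^{-\gamma T}1_{\{t\ge1\}}.$$

Because $\gamma>r$ and $|J|>0$, the required inequality holds for large $T$. □

***Proof of Proposition 5***

We first choose a large period $T\ge100$ and put $k=\lceil e^{\lambda_0T}\rceil$, so that $ke^{-rT}$ is large. Constants $C,C_1,c_1,c_2$ are independent of $T$, while $C_T$ may depend on it. We choose $\varepsilon_0,D_0,\mathcal O$ afterwards.

***Step 1: The utility and its exponent***

Identify $Z\in\mathbb R^6$ with $(w_1,w_2,q)\in\mathbb C^3$, where $Z_1=\operatorname{Re}w_1$. Note that $Z(\mathcal P)=(-10,10)^6$. Fix the following smooth functions.

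- The pulses $\chi_1,\chi_2$ take values in $[0,2]$ and have compact supports in $(0,1)$ and $(1,2)$, respectively. They satisfy $\int e^t\chi_1\,dt=\int\chi_2\,dt=1$ and are then extended $T$-periodically.
- The cutoff $\vartheta:[0,+\infty)\to[0,1]$ vanishes near $0$ and equals $1$ on $[1/8,+\infty)$.
- The map $\Gamma:\mathbb C\to\mathbb C$ has compact support, satisfies $|\Gamma|\le3$, and is the identity on $|w|\le2$.

Put $\Psi(w)=\vartheta(|w|)(w/|w|)^k$ and $\tau(q)=T\arg q/(2\pi)$. Define the vector field $b$ by writing the following system as $Z'=b(Z)-Z$:

$$\begin{aligned}
w_1'&=\vartheta(|q|)\chi_1(\tau(q))\Psi(e^Tw_2)-w_1,\\
w_2'&=\vartheta(|q|)\chi_2(\tau(q))\Gamma(w_1)-w_2,\\
q'&=\frac{2q}{1+|q|^2}+\frac{2\pi i}{T}q-q.
\end{aligned} \tag{16}$$

The rotation term is cut off smoothly in $15<|q|<30$, outside the relevant region. Every real component of $b$ is then bounded by $6$.

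Set $S(v)=10\ell(\eta v)$ and $F_i=S^{-1}(b_i)$. With the utility (9), the aggregates of (2) obey (16). Moreover, $|F_1|\le\bar F:=S^{-1}(2)$.

The variable $q$ is a clock: for $q\ne0$ we have $\tau'=1$, and the circle $|q|=1$ is exponentially attracting. Start from $q=1$ and from

$$\mathcal R=\{|w_1|\le2e^{-T},\ e^{-T}/2\le|w_2|\le2e^{-T}\}.$$

The cutoffs are inactive during the pulses. With $\theta=\arg w_2$, integration over one period gives

$$w_1^+=e^{-T}(e^{ik\theta}+w_1),\qquad w_2^+=e^{-T}(e^{ik\theta}+w_1+w_2). \tag{17}$$

This map sends $\mathcal R$ into its interior.

To bound $\lambda$, consider any orbit in $Z(\mathcal P)$. Perturbations of $q$ grow at most like $e^t$ and force the other equations through bounded coefficients. For a perturbation $(\xi_1,\xi_2)$ of $w$ alone, the variables $v_j=e^t\xi_j$ satisfy

$$v_1'=\vartheta\chi_1e^TD\Psi\,v_2,\qquad v_2'=\vartheta\chi_2D\Gamma\,v_1.$$

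The pulses are disjoint and $\|D\Psi\|\le Ck$. Hence $\xi$ grows by a factor at most $Ck$ per clock period, and it decays if $q=0$. Since $M_t$ depends only on the perturbation of $Z$, we get $\lambda\le T^{-1}\ln(Ck)$.

The map (17) has a fixed point in $\mathcal R$ with $w_1,w_2>0$. Its derivative in the imaginary directions is a nonnegative matrix with a diagonal entry at least $k/2$. Thus $\lambda\ge T^{-1}\ln(k/2)$, and $\lambda\to\lambda_0$ as $T\to+\infty$.

***Step 2: A shooting problem with one parameter***

Put $\nu=6|J|$, and let $e_1$ be the first coordinate vector. For $c\in[-\bar F,\bar F]$, consider

$$\begin{aligned}
Z'&=b(Z)-Z+\nu e_1\{S(\varphi)-b_1(Z)\}+\mathcal E[Z],&Z(0)&=Z(\rho_0),\\
\varphi'&=r\varphi-\delta F_1(Z),&\varphi(0)&=c.
\end{aligned} \tag{18}$$

Here $\mathcal E[Z]$ is the vector of aggregates of $E[g]$, with $g=(2x-1)F_i(Z)$ on $I_i$.

In the variables $(Z,\nu\varphi)$, the Lipschitz constants are independent of $\nu\le1$. For large $D_0$, **Lemmas 1 and 2** therefore give a unique solution, which at each time is Lipschitz in $c$. Time shifts of solutions solve the same equations. Applying the lemmas to these shifts, we find that any two solutions satisfy

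$$|\mathcal E[Z]_t|\le\frac{C_T}{D_0},\qquad|\mathcal E[Z]_t-\mathcal E[\tilde Z]_t|\le\frac{C_T}{D_0}\big(|Z_t-\tilde Z_t|+\nu|\varphi_t-\tilde\varphi_t|\big). \tag{19}$$

If $\varphi$ is bounded, then $\varphi_t=\delta\int_0^{+\infty}e^{-rs}F_1(Z_{t+s})\,ds$. Solve $\rho'=\mathfrak L[\mathbb Ag]-\rho$ from $\rho_0$ with the above $g$. Its aggregates satisfy the same linear equation as $Z$, so they equal $Z$. Thus *every $c$ with bounded $\varphi$ gives an equilibrium*.

Let $\mathcal O$ consist of the densities whose aggregates lie in a small open ball around

$$(w_1,w_2,q)=(0,\ e^{-T}e^{-i\pi/(2k)},\ 1).$$

Below, $o(1)$ denotes quantities that tend to zero with $\varepsilon_0$, $D_0^{-1}$, and the radius of this ball, for fixed $T$. They are uniform in $c$, time, $J$, and the discount profile.

The equation for $q$ in (18) is closed, so $q$ is independent of $c$ by **Lemma 2**. Since the unit circle is attracting, $|q|=1+o(1)$ and $\tau'=1+o(1)$ at all times. Put $t_0=0$. For $n\ge1$, let $t_n$ be the time at which the lifted phase reaches $nT$. Then $t_{n+1}-t_n=T+o(1)$.

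By continuous dependence, $w(t_{n+1})$ is given by (17) up to $o(1)$. Induction gives $w(t_n)\in\mathcal R$ for all $n$. Write $\varphi_n=\varphi(t_n)$, and let $\theta_n$ be a branch of $\arg w_2(t_n)$ that is continuous in $c$. We obtain

$$e^Tw_2(t_{n+1})=e^{ik\theta_n}(1+\zeta_n),\qquad|\zeta_n|\le1/10. \tag{20}$$

If $|\varphi_n|\le\bar F$, we also obtain

$$\varphi_{n+1}=e^{rT}\{\varphi_n-H(\cos k\theta_n)\}+o(1),\qquad H(v)=\delta\int_0^1e^{-rs}S^{-1}(\chi_1(s)v)\,ds. \tag{21}$$

The function $H$ is odd and independent of $T$. Put $h=H(1)\in(0,\bar F)$.

***Step 3: Derivatives in the shooting parameter***

A dot denotes $d/dc$ at a point where all $w(t_n)$ and $\varphi_n$ are differentiable. Almost every $c$ is such a point. Set

$$N_n=|\dot w_1(t_n)|+|\dot w_2(t_n)|+\nu|\dot\varphi_n|.$$

Let $(\xi_1,\xi_2,p)$ be a difference quotient of $(w_1,w_2,\varphi)$ in $c$, as a function of $s=t-t_n$ on one period. By (19) and Gronwall's inequality, $|\xi|+\nu|p|$ is at most $C_T$ times its initial value. Up to errors that vanish with the increment in $c$, we therefore have $\nu p=e^{rs}\nu\dot\varphi_n+o(1)N_n$ and

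$$\begin{aligned}
\xi_1'&=-\xi_1+ik\chi_1e^{ik\theta_n}\Theta+\frac{dS}{dv}(\varphi)\,e^{rs}\nu\dot\varphi_n+o(1)N_n,\\
\xi_2'&=-\xi_2+\chi_2\xi_1+o(1)N_n,\\
|p'-rp|&\le Ck\chi_1|\Theta|+o(1)N_n.
\end{aligned}$$

Here $\Theta=\operatorname{Im}(e^s\xi_2/w_2(t_n))$. During the first pulse, $\Theta=\dot\theta_n+o(1)N_n$. Integrating and letting the increment tend to zero gives

$$\begin{aligned}
e^T\dot w_2(t_{n+1})&=ike^{ik\theta_n}\dot\theta_n+\dot w_1(t_n)+\dot w_2(t_n)+A_n\nu\dot\varphi_n+o(1)N_n,\\
|\dot w_1(t_{n+1})|&\le e^{-T}k|\dot\theta_n|+Ce^{rT}N_n,\\
|\dot\varphi_{n+1}|&\le Ce^{rT}(|\dot\varphi_n|+k|\dot\theta_n|)+o(1)N_n,
\end{aligned} \tag{22}$$

where

$$A_n=\int_1^2\chi_2(t)\int_0^te^{(1+r)s}\frac{dS}{dv}(\varphi(t_n+s))\,ds\,dt\in(0,C].$$

Now use (20) and $\dot\theta_{n+1}=\operatorname{Im}(\dot w_2/w_2)(t_{n+1})$. For some $C_1\ge1$, whenever $\dot\theta_n\ge0$,

$$\begin{aligned}
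\dot\theta_{n+1}&\ge\tfrac12k\dot\theta_n-C_1N_n,\\
N_{n+1}&\le k\dot\theta_n+C_1e^{rT}N_n,\\
|\dot\varphi_{n+1}|&\le C_1e^{rT}(|\dot\varphi_n|+k\dot\theta_n)+N_n.
\end{aligned} \tag{23}$$

***Step 4: Expansion of the angle***

Initially, $\dot w(0)=0$, $\dot\varphi_0=1$, and $e^{ik\theta_0}=-i+o(1)$. Since $|\varphi|\le2\bar Fe^{2r}$ on $[0,2]$, the number $A_0$ has a positive lower bound independent of $T$. Equations (20), (22), and (23) give

$$\dot\theta_1\ge c_1\nu>0,\qquad N_1\le C_1e^{rT}\nu.$$

We claim that, for all $n\ge1$,

$$\dot\theta_n>0,\qquad4C_1N_n\le k\dot\theta_n. \tag{24}$$

For $n=1$, this holds because $ke^{-rT}$ is large. If it holds at $n$, then (23) gives $\dot\theta_{n+1}\ge k\dot\theta_n/4$ and $N_{n+1}\le(e^{rT}+4)\dot\theta_{n+1}$. The induction closes because $4C_1(e^{rT}+4)\le k$.

Put $\Lambda=ke^{-rT}/(4C_1)\ge2$ and $s_n=|\dot\varphi_n|/\dot\theta_n$. By (23) and (24),

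$$s_1\le k/\nu,\qquad s_{n+1}\le s_n/\Lambda+5C_1e^{rT}.$$

Let $n_0$ be the least integer with $\Lambda^{n_0-1}\ge k/\nu$. Then

$$|\dot\varphi_n|\le11C_1e^{rT}\dot\theta_n\quad(n\ge n_0),\qquad\Lambda^{-n_0}\ge\frac{\nu}{k\Lambda^2}. \tag{25}$$

***Step 5: Branching***

Call a closed interval of parameters an *$n$-crossing* if $|\varphi_n|\le\bar F$ on it and $\varphi_n$ takes the values $\bar F$ and $-\bar F$ at its endpoints, in either order. The interval $[-\bar F,\bar F]$ is a $0$-crossing.

Since $r>\delta$, the function $|\varphi|$ is strictly increasing once it reaches $\bar F$. By the intermediate value theorem, every $n$-crossing contains an $(n+1)$-crossing. In particular, an $n_0$-crossing exists. A parameter lying in crossings of arbitrarily high order has bounded $\varphi$ and gives an equilibrium.

Take an $n$-crossing with $n\ge n_0$. It has a subinterval on which $|\varphi_n|\le h/2$ and $\varphi_n$ runs between $-h/2$ and $h/2$. By (24) and (25), the Lipschitz function $k\theta_n$ is strictly increasing there and increases by at least $4h\Lambda/11$. For large $T$, its range therefore contains

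$$L=\lfloor c_2\Lambda\rfloor\ge2,\qquad c_2=\min\{1,h/50\},$$

intervals $[2\pi j,2\pi j+\pi]$ with consecutive indices $j$.

Consider the preimage of any one of these intervals. By (21), we have $\varphi_{n+1}\le-e^{rT}h/2+o(1)$ at its left endpoint and $\varphi_{n+1}\ge e^{rT}h/2+o(1)$ at its right endpoint. For large $T$, it therefore contains an $(n+1)$-crossing.

We have found $L$ disjoint $(n+1)$-crossings inside each $n$-crossing. For parameters in two different ones, the angles $\theta_n$ differ by at least $\pi/k$ and at most $2\pi L/k\le\pi$. Since $|w_2(t_n)|\ge e^{-T}/2$, it follows that

$$|w_2(t_n)-\tilde w_2(t_n)|\ge e^{-T}\sin\frac{\pi}{2k}\ge\frac{e^{-T}}k. \tag{26}$$

***Step 6: Counting***

Iterating Step 5 produces an infinite $L$-ary tree of nested compact intervals. Each branch contains a parameter that gives an equilibrium. By (26), different branches give different equilibria. This proves (a).

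Since $|Z(\xi)|\le60\|\xi\|$, we take $\Delta=e^{-T}/(60k)$. Given $t$, put $n=\lfloor t/(T+1)\rfloor$, so that $t_n\le t$. Choose one branch through each interval of order $n$ in the tree, or a single branch if $n<n_0$. By (25) and (26), the number of equilibria that are $\Delta$-separated on $[0,t]$ is at least

$$\max\{1,L^{n-n_0}\}\ge L^n\Lambda^{-n_0}\ge\frac{6|J|}{k\Lambda^2L}\,L^{t/(T+1)}.$$

As $T\to+\infty$, we have $(T+1)^{-1}\ln L\to\lambda_0-r$ and $\lambda\to\lambda_0$. A sufficiently large initial choice of $T$ gives (b). □

## References

[1] H. Yoshioka, Graphon mean-field logit dynamic: derivation, computation, and applications, arXiv:2508.12523.

[2] R. Lahkar, F. Riedel, The logit dynamic for games with continuous strategy sets, Games Econ. Behav. 91 (2015).

[3] J.-M. Lasry, P.-L. Lions, Mean field games, Jpn. J. Math. 2 (2007).

[4] P. E. Caines, M. Huang, Graphon mean field games and their equations, SIAM J. Control Optim. 59 (2021).

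[5] H. Yoshioka, Computational analysis on a linkage between generalized logit dynamic and discounted mean field game, arXiv:2405.15180.

[6] M. Bardi, P. Cardaliaguet, Convergence of some mean field games systems to aggregation and flocking models, Nonlinear Anal. 204 (2021).

[7] M. Cirant, E. Continelli, Uniqueness of solutions to MFG systems with large discount, arXiv:2510.09280.

[8] J. Yan, U. Aydın, T. Başar, Horizon-independent contraction for continuous-time discounted regularized mean-field games, arXiv:2608.27723.

[9] T. Wang, Sharp spectral thresholds for logit fixed points, arXiv:2605.15651.

[10] P. Krugman, History versus expectations, Q. J. Econ. 106 (1991).

[11] A. Matsui, K. Matsuyama, An approach to equilibrium selection, J. Econ. Theory 65 (1995).

[12] D. Oyama, S. Takahashi, J. Hofbauer, Monotone methods for equilibrium selection under perfect foresight dynamics, Theor. Econ. 3 (2008).

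[13] B. Hajek, M. Livesay, On non-unique solutions in mean field games, arXiv:1903.05788.

[14] E. Bayraktar, X. Zhang, On non-uniqueness in mean field games, arXiv:1908.06207.

[15] G. Ellison, Learning from personal experience: one rational guy and the justification of myopia, Games Econ. Behav. 19 (1997).

[16] G. Boehl, C. Hommes, Rational vs. irrational beliefs in a complex world, CRC TR 224 Discussion Paper 287 (2021).

[17] N. Fenichel, Persistence and smoothness of invariant manifolds for flows, Indiana Univ. Math. J. 21 (1971).

[18] J. L. Kaplan, J. Mallet-Paret, J. A. Yorke, The Lyapunov dimension of a nowhere differentiable attracting torus, Ergodic Theory Dynam. Systems 4 (1984).

[19] C. Bonatti, L. J. Díaz, Persistent nonhyperbolic transitive diffeomorphisms, Ann. of Math. 143 (1996).

[20] S. Smale, Differentiable dynamical systems, Bull. Amer. Math. Soc. 73 (1967).

[21] M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, Theoret. Comput. Sci. 138 (1995).
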